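# Consistent Denoisers Are Exact: A Short Proof by Comparing Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser is consistent when it predicts the mean output of its own sampler. Daras, Dagan, Dimakis and Daskalakis showed that a consistent denoiser with a conservative score is the optimal denoiser of some distribution, and that its values on an open set at one noise level determine it. Existing arguments pass through a nonlinear partial differential equation for the score. We give a short proof that never forms this equation. Its main step is one inequality, which shows that two consistent scores that agree at time $r$ differ by $O(\varepsilon^{3/2})$ at time $r+\varepsilon$. The denoiser is never differentiated, so the proof covers the theorem as stated: the denoiser is only continuous, and the data distribution is arbitrary.

## 1 Introduction

A diffusion model (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021) samples from a distribution $p_0$ by gradually removing Gaussian noise. With time measured by the noise variance, the noisy distributions are

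$$p_t=p_0*\gamma_t,\qquad \gamma_t=\text{the density of }N(0,tI_d).$$

The sampler is driven by a learned denoiser $h(x,t)$ through its score $s(x,t)=(h(x,t)-x)/t$. Training data say little about $h$ where $p_t$ is small. Daras et al. (2023) therefore proposed to enforce *consistency*: the sampler started from $x$ at time $t$ should have mean output $h(x,t)$. Their main theorem explains how this requirement carries correctness from a small region to the whole space.

**The Regularity Challenge:** The original proof applies Itô's formula to $h$ to obtain a nonlinear equation for $s$. It derives the same equation for true scores from the Fokker–Planck equation, and reduces uniqueness for it to uniqueness for the heat equation. It then proves that scores are analytic and deconvolves the noise. This route uses more than the statement provides. Itô's formula needs derivatives of $h$, uniqueness for the heat equation needs a result such as that of Widder (1944), and the last two steps are carried out for bounded support.

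**Question 1.** *Can the theorem be proved directly from consistency, without differentiating the denoiser?*

**Our Approach:** Consistency expresses the score as an average of its values at lower noise, taken along its own sampler. Suppose that two such scores agree at time $r$ and differ by at most $D$ up to time $r+\varepsilon$. Their samplers are then $O(\sqrt\varepsilon D)$ apart in total variation, so the two averages are $O(\sqrt\varepsilon D)$ apart. Thus any bound on the difference improves itself by a factor $\sqrt\varepsilon$. Three rounds show that the learned densities evolve, to first order, by adding Gaussian noise. This gives the following result.

**Theorem 1.1** (informal; Daras et al., 2023). *A consistent denoiser with a conservative score is optimal for some data distribution. If it is correct on an open set at one positive time, then that distribution is the target.*

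**Summary of Contributions:**

1. We replace both derivations of the score equation, and its uniqueness theory, by one comparison inequality (Lemma A.2) and an elementary integration step (Lemma A.3).
2. We assume no smoothness, growth, moment or support condition. We invoke neither parabolic regularity theory nor Widder's theorem.
3. We obtain the open-set statement from one formula for the moment generating function of a posterior.

## 2 Background

**The noise schedule.** Daras et al. (2023) allow an increasing schedule $\sigma_t$ on $[0,1]$ with $\sigma_0=0$, and sample with

$$dx_t=-g(t)^2\,\frac{h(x_t,t)-x_t}{\sigma_t^2}\,dt+g(t)\,d\overline B_t,\qquad g(t)^2=\frac{d\sigma_t^2}{dt}.$$

Taking $\sigma_t^2$ as the clock is a deterministic time change. We therefore lose nothing by assuming $\sigma_t^2=t\in[0,T]$. (Where the schedule is flat, consistent and optimal denoisers are both constant in time, so such intervals can be collapsed.)

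**Optimal denoisers.** Let $p_0$ be any probability measure on $\mathbb R^d$. For $t>0$, the density $p_t=p_0*\gamma_t$ is smooth and positive. The posterior of the clean point, given the noisy observation $x$, is

$$\pi_{x,t}(da)=\frac{\gamma_t(x-a)}{p_t(x)}\,p_0(da).\tag{1}$$

The *optimal denoiser* of $p_0$ is the posterior mean,

$$h(x,t)=\int a\,\pi_{x,t}(da)=x+t\,\nabla\log p_t(x).\tag{2}$$

The second equality is Tweedie's formula (Efron, 2011), obtained by differentiating $p_0*\gamma_t$ under the integral. The Gaussian factor makes these integrals finite for every $p_0$.

**Samplers.** For a continuous field $s$, the *sampler of $s$ started at $(x,t)$* is the process

$$x_u=x+\int_u^t s(x_{u'},u')\,du'+B_{t-u},\tag{3}$$

where $B$ is a Brownian motion and $u$ decreases from $t$. Martingales and stopping times along a sampler refer to this direction of time. Since $s$ is locally bounded, Girsanov's theorem gives a weak solution up to a possible explosion, which is unique in law and Markov (Karatzas and Shreve, 1991, Chapter 5).

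## 3 Theory

Throughout, the score of $h$ is $s(x,t)=(h(x,t)-x)/t$. We first recall the two properties of Daras et al. (2023).

**Property 1 (Consistency).** For every $x\in\mathbb R^d$ and $t\in(0,T]$, the sampler of $s$ started at $(x,t)$ has an endpoint $x_0=\lim_{u\downarrow0}x_u$ with mean $h(x,t)$.

We use consistency through the following consequence, proved in Appendix B.1.

**Lemma 3.1.** *If $h$ is continuous on $\mathbb R^d\times(0,T]$ and consistent, then $s(x_u,u)$, $u\in(0,t]$, is a local martingale along the sampler of $s$ from every starting point $(x,t)$.*

**Property 2 (Conservative score).** For every $t\in(0,T]$ there is a probability density $p_t$ with $s(\cdot,t)=\nabla\log p_t$.

The main theorem is Theorem 3.2 of Daras et al. (2023).

**Theorem 3.2.** *Let $h:\mathbb R^d\times[0,T]\to\mathbb R^d$ be continuous.*

1. *Properties 1 and 2 both hold if and only if $h$ is the optimal denoiser of some distribution $p_0$.*
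2. *Suppose that they hold, and let $h^*$ be the optimal denoiser of a distribution $p_0^*$. If $h(\cdot,t_0)=h^*(\cdot,t_0)$ on a nonempty open set $U$ for one $t_0\in(0,T]$, then $h=h^*$ everywhere.*

*Proof overview.* Optimal denoisers have both properties by the classical time reversal. For the converse, fix $r>0$ and compare $s$ with the true score $\tilde s$ obtained by adding noise to $p_r$. The two agree at time $r$, and each is a local martingale along its own sampler. Let $D_R$ be their largest difference over $|x|\le R$ and $r\le t\le r+\varepsilon$. Comparing the samplers gives

$$D_R\le C_R\sqrt\varepsilon\,D_{R+1},$$

so $D_R=O(\varepsilon^{3/2})$. An error of order $o(\varepsilon)$ does not accumulate, and hence $p_t=p_r*\gamma_{t-r}$. Letting $r\downarrow0$ produces $p_0$.

For part 2, the score near a point $z\in U$ gives the moment generating function of $\pi_{z,t_0}$ near the origin. This determines the posterior, and then the prior. Appendix A contains the full proof. ∎

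**Remark 3.3 (Time zero).** At $t=0$ there is no noise, and Daras et al. take $h(x,0)=x$ for both consistent and optimal denoisers. So only $t>0$ needs proof. Without this convention, the identity still follows on the support of $p_0$, which is where conditioning on the clean point has a meaning. Indeed, let $a\sim p_0$ and $y_t=a+B_t$. Eq. (2) gives $\mathbb E|h(y_t,t)-y_t|\le\mathbb E|B_t|\to0$, so $h(a,0)=a$ almost surely by continuity.

## 4 Related Work

The theorem and the martingale property of a consistent $h$ are due to Daras et al. (2023). We also keep their plan of comparing the model with a diffusion restarted from $p_r$. Their nonlinear equation is the score Fokker–Planck equation of Lai et al. (2023a), which is a viscous Burgers equation (Sarkar, 2026). Lai et al. (2023b) study its equivalence with consistency for smooth denoisers, and Daras et al. (2024) apply the theorem to training from noisy data.

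The closest later argument that we know is by Kruse et al. (2026), who treat several noise models. They write consistency as a differential equation and linearize it through a rescaled density ratio. In the Gaussian case they use Widder's representation theorem. Howard et al. (2025) characterize diffusion bridges using a related self-consistency property and a gradient condition. We know of no earlier proof of Theorem 3.2 that works from continuity alone.

Our tools are classical. Girsanov's theorem and Pinsker's inequality are used to bound sampling error by Chen et al. (2023). Lacker (2018) uses them as a contraction to prove uniqueness for McKean–Vlasov equations, and Lemma A.2 is a localized form of that idea. The martingale property of a true score is familiar from the Föllmer drift (see Lehec, 2013). In Lemma A.3, the rescaling is the usual normalization in the Cole–Hopf transform, and the supermartingale inequality is the easy first step of Widder's theory. Part 2 rests on analytic continuation and Fourier uniqueness, as the original does. Applying them to the posterior removes the need to prove that the score is analytic.

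## 5 Conclusions and Future Work

The consistency theorem follows from comparing two samplers over a short time. The only differential equation left in the proof is the linear heat equation, for a function that is smooth in space by construction.

Like the original, the proof concerns exact consistency. The comparison inequality is quantitative, so it may be a useful starting point for studying approximate consistency. We have not proved such a stability result.

## A Proof of Theorem 3.2

Section A.1 lists the standard tools. Section A.2 deduces the theorem from two lemmas, which are proved in Sections A.3 and A.4.

### A.1 Preliminaries

**Comparing two samplers.** Start the samplers of $s$ and $\tilde s$ at the same point $(x,t)$. Stop them by the same rule $\rho$, before which both fields are bounded. By Girsanov's theorem, the stopped laws satisfy $\mathrm{KL}(P\|\tilde P)=\frac12\mathbb E\int_\rho^t|s-\tilde s|^2(x_u,u)\,du$. Pinsker's inequality states that $\|P-\tilde P\|_1\le\sqrt{2\,\mathrm{KL}(P\|\tilde P)}$. Hence, for any vector-valued function $F$ of the stopped path with $|F|\le M$,

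$$|\mathbb EF-\tilde{\mathbb E}F|\le M\Big(\mathbb E\int_\rho^t|s-\tilde s|^2(x_u,u)\,du\Big)^{1/2}.\tag{4}$$

**Textbook facts.** A positive local martingale is a supermartingale, and a bounded local martingale is a martingale. A continuous function on an interval with a continuous right derivative is $C^1$. A pointwise limit of characteristic functions that is continuous at the origin is a characteristic function (Lévy's theorem).

**Time reversal.** The next lemma is a form of the classical time reversal (Anderson, 1982). Appendix B.2 proves it for every prior and every starting point.

**Lemma A.1.** *The optimal denoiser of any distribution is consistent.*

### A.2 Main proof

The first lemma is the heart of the argument.

**Lemma A.2.** *Let $s$ and $\tilde s$ be continuous fields on $\mathbb R^d\times[r,T]$ that agree at time $r$. Suppose that each is a local martingale along its own sampler, at times above $r$, from every starting point. Then, as $\varepsilon\downarrow0$,*

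$$s(\cdot,r+\varepsilon)-\tilde s(\cdot,r+\varepsilon)=O(\varepsilon^{3/2})\quad\text{uniformly on compact sets.}$$

The second turns agreement to first order into equality.

**Lemma A.3.** *Let $(p_t)_{0<t\le T}$ be positive probability densities with $\nabla\log p_t(x)$ continuous in $(x,t)$. Suppose that for each $r\in(0,T)$, as $\varepsilon\downarrow0$,*

$$\nabla\log p_{r+\varepsilon}-\nabla\log(p_r*\gamma_\varepsilon)=o(\varepsilon)\quad\text{uniformly on compact sets.}\tag{5}$$

*Then $p_t=p_r*\gamma_{t-r}$ whenever $0<r<t\le T$.*

**Part 1.** An optimal denoiser has Property 1 by Lemma A.1 and Property 2 by Eq. (2).

Conversely, let $h$ have both properties, and fix $r\in(0,T)$. Define

$$\tilde s(\cdot,r)=s(\cdot,r),\qquad \tilde s(\cdot,r+\varepsilon)=\nabla\log(p_r*\gamma_\varepsilon).$$

This field is continuous down to time $r$, because $p_r$ is positive and $p_r*\gamma_\varepsilon\to p_r$ in $C^1$ on each ball. To see the convergence, split $p_r$ into a compactly supported $C^1$ function and an integrable function that vanishes near the ball. The first converges in $C^1$. The contribution of the second vanishes, since $\gamma_\varepsilon$ and $\nabla\gamma_\varepsilon$ tend to zero uniformly away from the origin.

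After a shift of time by $r$, the field $\tilde s$ is the score of the optimal denoiser of $p_r$. By Lemmas A.1 and 3.1, both $s$ and $\tilde s$ are therefore local martingales along their own samplers. Lemma A.2 gives Eq. (5), and Lemma A.3 gives $p_t=p_r*\gamma_{t-r}$ for all $0<r<t\le T$.

In terms of characteristic functions, this says that $\varphi(\xi)=e^{t|\xi|^2/2}\,\hat p_t(\xi)$ does not depend on $t$. The function $\varphi$ is continuous and equals $\lim_{t\downarrow0}\hat p_t$, so it is the characteristic function of a distribution $p_0$. Then $p_t=p_0*\gamma_t$, and by Eq. (2), $h=x+t\nabla\log p_t$ is the optimal denoiser of $p_0$.

**Part 2.** By part 1, $h$ is the optimal denoiser of some $p_0$. Write $t=t_0$ and fix $z\in U$. Completing the square in Eq. (1) gives

$$\int e^{\xi\cdot a}\,\pi_{z,t}(da)=e^{\xi\cdot z+t|\xi|^2/2}\;\frac{p_t(z+t\xi)}{p_t(z)},\qquad \xi\in\mathbb R^d.$$

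For small $\xi$, the ratio on the right is determined by $\nabla\log p_t$ on $U$. So the posteriors under $p_0$ and $p_0^*$ have the same moment generating function near the origin. Both functions are finite on $\mathbb R^d$, hence entire. They therefore also agree at imaginary $\xi$, where they are characteristic functions, and the two posteriors coincide.

By Eq. (1), the prior is recovered by dividing the posterior by $\gamma_t(z-a)$ and normalizing. Hence $p_0=p_0^*$ and $h=h^*$. ∎

### A.3 Proof of Lemma A.2

Let $\delta=s-\tilde s$ and $0<\varepsilon\le\min(1,T-r)$. Put

$$D_R=\max\{|\delta(x,t)|:\ |x|\le R,\ r\le t\le r+\varepsilon\},$$

and let $M_R$ bound both fields on $\{|x|\le R+1\}\times[r,T]$.

Start both samplers at $(x,t)$, where $|x|\le R$ and $r<t\le r+\varepsilon$. Let $\rho$ be the time at which the path first reaches distance $1$ from $x$, or $r$ if it has not done so by then. The stopped local martingales are bounded and continuous down to time $r$. Thus $s(x,t)=\mathbb E\,s(x_\rho,\rho)$ and $\tilde s(x,t)=\tilde{\mathbb E}\,\tilde s(x_\rho,\rho)$. Subtracting,

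$$\delta(x,t)=\big[\mathbb E\,s(x_\rho,\rho)-\tilde{\mathbb E}\,s(x_\rho,\rho)\big]+\tilde{\mathbb E}\,\delta(x_\rho,\rho).$$

By Eq. (4), the bracket has norm at most $M_R\sqrt\varepsilon\,D_{R+1}$. Since $\delta(\cdot,r)=0$, we have $\delta(x_\rho,\rho)=0$ unless $|x_\rho-x|=1$. By Eq. (3) and $\tilde{\mathbb E}|B_{t-\rho}|^2\le d\varepsilon$, the last term therefore has norm at most

$$D_{R+1}\,\tilde{\mathbb E}|x_\rho-x|\le D_{R+1}\big(M_R\,\varepsilon+\sqrt{d\varepsilon}\big).$$

Together these give

$$D_R\le(2M_R+\sqrt d)\,\sqrt\varepsilon\,D_{R+1}.$$

Apply this at $R$, $R+1$ and $R+2$, and use $D_{R+3}\le2M_{R+2}$. The constants do not depend on $\varepsilon$, so $D_R=O(\varepsilon^{3/2})$. ∎

### A.4 Proof of Lemma A.3

Fix a smooth, compactly supported probability density $\eta$, and put

$$w_t=\frac{p_t*\eta}{(p_t*\eta)(0)},\qquad k(t)=\tfrac12\Delta w_t(0).$$

The ratio $p_t(x)/p_t(0)=\exp\int_0^1x\cdot(\nabla\log p_t)(\theta x)\,d\theta$ is continuous in $(x,t)$. Hence $w$, its spatial derivatives and $k$ are continuous.

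Integrating Eq. (5) along segments gives $p_{r+\varepsilon}=c_\varepsilon(1+o(\varepsilon))\,(p_r*\gamma_\varepsilon)$ uniformly on compact sets, for some constants $c_\varepsilon>0$. These constants cancel in $w$. Since $w_r$ has bounded derivatives of every order, Taylor's formula gives

$$w_{r+\varepsilon}(x)=\frac{(w_r*\gamma_\varepsilon)(x)}{(w_r*\gamma_\varepsilon)(0)}+o(\varepsilon)=\frac{w_r(x)+\frac\varepsilon2\Delta w_r(x)}{1+\varepsilon k(r)}+o(\varepsilon).$$

So $w$ has right time derivative $\frac12\Delta w-kw$. This is continuous, and is therefore the time derivative. Consequently $v_t=w_t\exp(-\int_t^Tk)$ satisfies

$$\partial_tv=\tfrac12\Delta v,\qquad v_t=m(t)\,(p_t*\eta)\quad\text{for some }m(t)\in(0,\infty).$$

By Itô's formula, $v_{t-\tau}(x+B_\tau)$, $0\le\tau\le t-r$, is a positive local martingale. Hence

$$v_t\ge v_r*\gamma_{t-r}.\tag{6}$$

Integrating over $x$ gives $m(t)\ge m(r)$, so $v\le m(T)\max\eta$ everywhere. The local martingale is thus bounded, and Eq. (6) is an equality. Integrating again gives $m(t)=m(r)$. Therefore $p_t*\eta=p_r*\gamma_{t-r}*\eta$, and letting $\eta$ shrink to a point mass finishes the proof. ∎

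## B Other proofs

### B.1 Proof of Lemma 3.1

Write $X$, $H$ and $S$ for $x_u$, $h(x_u,u)$ and $s(x_u,u)$ as functions of the elapsed time $\tau=t-u\in[0,t)$. By the Markov property and Property 1, $H_\tau$ is the conditional expectation of $x_0$ given the path so far. So $H$ is a continuous martingale. Since $(t-\tau)S=H-X$ and $dX=S\,d\tau+dB$, the product rule gives

$$(t-\tau)\,dS=dH-dB.$$

Hence $S$ is a local martingale. ∎

### B.2 Proof of Lemma A.1

Let $p_u=p_0*\gamma_u$ and $s(\cdot,u)=\nabla\log p_u$. Along the Brownian path $x_u=x+B_{t-u}$, put $Z_u=p_u(x_u)/p_t(x)$. This is a positive martingale of mean one, because $p_u=p_{u'}*\gamma_{u-u'}$ for $u'<u$. Since $p$ is smooth at positive times, Itô's formula gives $dZ=Z\,s\cdot dB$.

By Girsanov's theorem, the sampler on $[r,t]$ is Brownian motion reweighted by $Z_r$, for every $r>0$. Its joint density at times $t>u_1>\dots>u_n>0$ is therefore

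$$\gamma_{t-u_1}(x-y_1)\cdots\gamma_{u_{n-1}-u_n}(y_{n-1}-y_n)\,\frac{p_{u_n}(y_n)}{p_t(x)},
\qquad\text{where}\quad
\frac{p_{u_n}(y_n)}{p_t(x)}=\int\frac{\gamma_{u_n}(y_n-a)}{\gamma_t(x-a)}\,\pi_{x,t}(da).$$

These are the densities of a Brownian bridge from $x$ at time $t$ to a random point $a\sim\pi_{x,t}$ at time $0$. So the sampler has an endpoint with law $\pi_{x,t}$, whose mean is $h(x,t)$ by Eq. (2). ∎
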